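\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\shctl}{\textsc{sHCTL*}}
\newcommand{\hctl}{\textsc{HyperCTL*}}
\newcommand{\PDS}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\intl}{\mathsf{int}}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\fc}{\mathsf{fc}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\nx}{\mathsf{next}}
\newcommand{\en}{\mathsf{end}}
\newcommand{\tin}{\mathsf{inner}}
\newcommand{\tout}{\mathsf{outer}}
\newcommand{\tcut}{\mathsf{cut}}
\newcommand{\mt}{\curvearrowright}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}\ }

\begin{document}

\title{Model Checking Stack-Aware Hyperproperties without Alternating Automata}
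\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stack-Aware Hyperproperties without Alternating Automata}
\institute{}
\maketitle

\begin{abstract}
The logic \shctl{} compares executions of a recursive program that push and pop at the same moments. Bajwa, Zhang, Chadha and Viswanathan proved that a pushdown system can be checked against an \shctl{} sentence of formula complexity $r$ in time bounded by a tower of $\lceil r/2\rceil$ exponentials with $O(n\log n)$ on top, where $n$ bounds the size of the input. Their proof rests on Bozzelli's translations between alternating parity jump automata and visibly pushdown automata. We give a short proof of the same upper bound for the whole logic. It uses one kind of nondeterministic B\"uchi automaton, and the only theorem it imports is Ramsey's theorem for pairs. Its central step is a construction with four local rules, which makes an automaton report at every position whether the rest of the input is accepted.
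\end{abstract}

\section{Introduction}

Many security requirements constrain several executions of a program at once. They are called \emph{hyperproperties}~\cite{CS10}, and \hctl{}~\cite{CFK14} is a temporal logic for writing them. Its model checking problem is decidable for finite-state systems~\cite{CFK14,FRS15} and undecidable for pushdown systems, the usual model of recursive programs~\cite{PT18}.

Bajwa, Zhang, Chadha and Viswanathan~\cite{BZCV23} recovered decidability with the logic \shctl{}, in which all the executions being compared follow one pattern of pushes and pops. Let $g_c(0,n)=cn\log n$ and $g_c(k+1,n)=2^{g_c(k,n)}$. Their main theorem decides whether a pushdown system satisfies a sentence $\theta$ in time $g_c(\lceil\fc(\theta)/2\rceil,n)$, for some $c$. Here $n$ bounds the sizes of the system and the sentence, and the \emph{formula complexity} $\fc$ measures how often path quantifiers alternate with negation and until.

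Their proof moves back and forth between two automaton models. Negation and until are handled by alternating parity jump automata, and path quantifiers by nondeterministic visibly pushdown automata. The hard step, removing alternation at the cost of one exponential, is quoted from Bozzelli~\cite{Boz07}.

\para{Our contributions.}
We prove the same theorem (Theorem~\ref{thm:main}) using only nondeterministic automata. Call an automaton a \emph{tester} if it has a run on every word, and every run shows at every position whether the remaining suffix is accepted. On testers, each Boolean or temporal connective is computed by one additional bit. A path quantifier is a projection, and it may destroy the tester property. Lemma~\ref{lem:tester} restores the property at the cost of one exponential. It guesses a cutting of the word into blocks on which the automaton behaves identically. At the cuts, the states from which the suffix is accepted can then be read off a finite graph. Everywhere else they are computed backwards from the next cut.

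This lemma, which we prove in full, takes the place of the second automaton model and of both translations. We need no alternation, parity conditions or determinization, and we assume no complementation or emptiness theorem. We do not revisit the lower bound of~\cite{BZCV23}.

\para{Related work.}
From~\cite{BZCV23} we keep the encoding of paths by their transitions, the treatment of the stack inherited by a newly quantified path, and the case split on the parity of $\fc$. Building automata by induction on \hctl{} formulas goes back to~\cite{FRS15}. Kuske, Winter and Zimmermann~\cite{KWZ26} give another route to decidability for the prenex linear-time fragment of \shctl{}, through a logic whose algorithms build on the closure properties of visibly pushdown automata. In that fragment no quantifier occurs below a temporal operator. Gutsfeld et al.~\cite{GMO24} treat asynchronous linear-time hyperproperties of recursive programs. Weinert~\cite{Wei17} avoids Bozzelli's translation for a different logic, by turning jump automata into tree automata.

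The ideas behind Lemma~\ref{lem:tester} are classical. Our automata are a variant of the visibly pushdown and nested word automata of Alur and Madhusudan~\cite{AM04,AM09}, who also summarize well-matched factors; see also~\cite{LMS04}. Applying Ramsey's theorem to summaries is B\"uchi's method of complementation~\cite{Buc62,SVW87}. Friedmann, Klaedtke and Lange~\cite{FKL15} extended it to inclusion checking for visibly pushdown automata. Testers for temporal connectives appear in~\cite{KPR98}, and similar automata for MSO-definable connectives in~\cite{GK03}. For words without calls and returns, Lemma~\ref{lem:tester} follows, up to the constant, from the stronger theorem of Carton and Michel on backward deterministic automata~\cite{CM03}. What we add is a direct construction of testers in the presence of a stack, and the observation that it gives the full bound for \shctl{}.

\section{Motivation}

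Suppose that $\ell$ is an observable proposition and that $\lambda$ says that the secret input is a dummy value. The formula
\[
\forall\pi.\ \G\ \exists\pi'.\ \X\,\G\,\bigl(\lambda_{\pi'}\wedge(\ell_\pi\leftrightarrow\ell_{\pi'})\bigr)
\]
asks that, at every moment, an execution could continue on dummy inputs without changing what is observed. Given an automaton for the subformula $\exists\pi'.\,(\cdots)$, we must check that it accepts \emph{every suffix} of $\pi$. An alternating automaton does so by starting a new copy at each position, and these copies must later be merged into a single run with a single stack. A tester answers the question for all suffixes in one run. Any combination of Boolean and temporal connectives can then be evaluated on its answers, for a constant factor per connective.

\section{Stack-aware Hyper Computation Tree Logic (\shctl)}

We recall the definitions of~\cite{BZCV23}, with lighter notation.

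\para{Strings.}
For a word $w=a_0a_1\cdots$ we write $w[i{:}j]=a_i\cdots a_{j-1}$ and $w[i{:}]=a_ia_{i+1}\cdots$. In a \emph{pushdown alphabet}, each of the finitely many letters has a \emph{type}: $\call$, $\intl$ (internal) or $\ret$ (return). The \emph{well-matched} words are generated from the empty word $\varepsilon$ and the internal letters by concatenation and by $v\mapsto avb$, where $a$ is a call and $b$ a return. We write $i\mt j$, and call $(i,j)$ a \emph{matched pair}, if $i<j$, $a_i$ is a call, $a_j$ is a return, and $w[i{+}1{:}j]$ is well matched. Matched pairs are disjoint and never cross. The pairs of a factor of $w$ are the pairs of $w$ lying inside that factor. A position in no pair is \emph{unmatched}; this includes all internal positions.

\subsection{Pushdown Systems}

A \emph{pushdown system} $\PDS=(S,\Gamma,s_{\mathsf{in}},\Delta,L)$ has finite sets $S$ of control states, $\Gamma$ of stack symbols and $\Delta$ of transitions, an initial state $s_{\mathsf{in}}$, and a map $L:S\to2^{\mathsf{AP}}$. A transition has a source and a target in $S$, and a type. A call transition pushes a specified symbol, a return transition pops a specified symbol, and an internal transition leaves the stack alone. Configurations are elements of $S\times\Gamma^*$, and the initial one is $(s_{\mathsf{in}},\varepsilon)$. A \emph{path} $\sigma$ is an infinite sequence of configurations, each obtained from the previous one by a transition. These transitions are determined by $\sigma$, and the sequence of their types is the \emph{stack access pattern}, or just \emph{pattern}, of $\sigma$.

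\subsection{Syntax of \shctl}

With $\mathsf{p}\in\mathsf{AP}$ and $\pi$ a path variable, the grammar is
\[
\theta::=E\psi\mid\neg\theta\mid\theta\vee\theta,\qquad
\psi::=\mathsf{p}_\pi\mid\neg\psi\mid\psi\vee\psi\mid\X\psi\mid\psi\U\psi\mid\exists\pi.\,\psi .
\]
Formulas $\psi$ are called \emph{cognate}. A \emph{sentence} is a formula $\theta$ in which all variables are bound; we assume that none is bound twice. The size $|\psi|$ is the number of nodes in the syntax tree.

\subsection{Semantics of \shctl}

Consider a cognate subformula lying in the scope of the variables $\pi_1,\dots,\pi_m$, listed from the outermost quantifier inwards. It is evaluated in an \emph{$m$-environment} $\Pi=(\rho,\sigma_1,\dots,\sigma_m)$, where $\rho\in\{\call,\intl,\ret\}^\omega$ and each $\sigma_l$ is a path with pattern $\rho$. The environment $\Pi[i{:}]$ consists of the suffixes from position $i$. A path is \emph{available} in $\Pi$ if it has pattern $\rho$ and starts in the first configuration of $\sigma_m$, or in $(s_{\mathsf{in}},\varepsilon)$ when $m=0$. Negation and disjunction have their usual meaning, and
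\[
\begin{array}{l@{\quad\text{iff}\quad}l}
\Pi\models\mathsf{p}_{\pi_l} & \mathsf{p}\in L(s)\text{ for the first control state $s$ of }\sigma_l,\\
\Pi\models\X\psi & \Pi[1{:}]\models\psi,\\
\Pi\models\psi_1\U\psi_2 & \text{for some $j$, }\Pi[j{:}]\models\psi_2\text{ and }\Pi[i{:}]\models\psi_1\text{ for all }i<j,\\
\Pi\models\exists\pi.\,\psi & (\Pi,\sigma)\models\psi\text{ for some $\sigma$ available in }\Pi,\\
\PDS\models E\psi & (\rho)\models\psi\text{ for the pattern $\rho$ of some path from }(s_{\mathsf{in}},\varepsilon).
\end{array}
\]

\section{A Decision Procedure for \shctl}

Section~\ref{sec:automata} develops the automata, and Section~\ref{sec:algorithm} applies them to formulas. Each construction below lists its states and rules explicitly. It takes time polynomial in the numbers of states and letters of the automata that it reads and writes.

\subsection{Automata on Pushdown Alphabets}\label{sec:automata}

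A stack serves to pass information from a call to the matching return. We model this by a rule that sees both positions.

\begin{definition}[Automaton]
An \emph{automaton} over a pushdown alphabet $\Sigma$ is a tuple $\A=(Q,\delta_1,\delta_2,I,F)$. Here $Q$ is a finite nonempty set of states, $I,F\subseteq Q$ are the initial and the accepting states, $\delta_1$ is a set of \emph{steps}, that is, of elements of $Q\times\Sigma\times Q$, and $\delta_2$ is a set of pairs of steps. We put $|\A|=|Q|$.

A \emph{labeling} of a finite or infinite word $a_0a_1\cdots$ is a sequence of states $q_0q_1\cdots$, giving each position $i$ the step $(q_i,a_i,q_{i+1})$, such that
\begin{itemize}[nosep]
\item the step at each unmatched position is in $\delta_1$, and
\item whenever $i\mt j$, the pair of steps at $i$ and $j$ is in $\delta_2$.
\end{itemize}
A \emph{run} is a labeling of an infinite word that visits $F$ infinitely often. It may begin in any state. Let $\Acc(w)$ be the set of first states of runs on $w$, and let $\lang(\A)=\{w\mid\Acc(w)\cap I\neq\emptyset\}$.
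\end{definition}

Any condition on steps can be enforced at all positions, by imposing it on $\delta_1$ and on both halves of $\delta_2$.

\para{Summaries.}
Fix $\A$. A \emph{summary} is a subset of $Q\times\{0,1\}\times Q$, viewed as a graph on $Q$ whose edges carry a flag. The summary $[u]$ of a word $u$ of length $l$ has an edge $(q_0,f,q_l)$ for each labeling $q_0\cdots q_l$ of $u$, where $f=1$ iff one of $q_0,\dots,q_{l-1}$ is in $F$. For summaries $K,M$, a set $V\subseteq Q$, a call $a$ and a return $b$, define
\begin{align*}
KM&=\{(p,f\vee f',r)\mid(p,f,q)\in K,\ (q,f',r)\in M\},\\
KV&=\{p\mid(p,f,q)\in K,\ q\in V\},\\
K^\omega&=\{p\mid\text{some infinite walk in $K$ from $p$ has infinitely many flags }1\}.
\end{align*}
Let $\langle a,M,b\rangle$ have an edge $(p,f',q')$ whenever $((p,a,p'),(q,b,q'))\in\delta_2$ and $(p',f,q)\in M$, where $f'=1$ iff $f=1$ or $p\in F$ or $q\in F$. All four operations take polynomial time; for $K^\omega$, search for a reachable cycle containing a flag~$1$.

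A factorization of a word is \emph{clean} if it separates no matched pair. In that case the labelings of the word are exactly those obtained by gluing labelings of the factors at their end states. So for clean factorizations, with each $u_h$ nonempty,
\begin{gather}
[uv]=[u][v],\qquad\Acc(uw)=[u]\,\Acc(w),\label{eq:concat}\\
\Acc(u_0u_1\cdots)=e^\omega\quad\text{if }[u_h]=e\text{ for all }h.\label{eq:omega}
\end{gather}
Also, for a call $a$, a return $b$ and a well-matched word $v$, the definitions give
\begin{equation}
[avb]=\langle a,[v],b\rangle.\label{eq:nest}
\end{equation}

\begin{lemma}\label{lem:empty}
One can decide in polynomial time whether an automaton accepts some word that has no unmatched return.
\end{lemma}

\begin{proof}
Let $W$ be the least summary that includes $[\varepsilon]$ and $[a]$ for all internal $a$, and satisfies $WW\subseteq W$ and $\langle a,W,b\rangle\subseteq W$ for all calls $a$ and returns $b$. It is reached after at most $2|Q|^2$ rounds of adding edges. Both operations distribute over unions, so by \eqref{eq:concat} and \eqref{eq:nest}, $W$ is the union of $[v]$ over all well-matched $v$. Let $K$ be the union of $W$ and all $[a]$ with $a$ a call. The infinite words without unmatched returns are exactly the infinite concatenations of nonempty well-matched words and single calls, and all such factorizations are clean. Edges of $[\varepsilon]$ are loops with flag $0$ and can be dropped from a walk. Hence one of these words is accepted iff $K^\omega\cap I\neq\emptyset$.\qed
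\end{proof}

\begin{definition}[Tester]
An automaton is a \emph{tester} for $\lang\subseteq\Sigma^\omega$ if it has a run on every $w\in\Sigma^\omega$, and every run $q_0q_1\cdots$ on $w$ satisfies
\[
q_i\in I\iff w[i{:}]\in\lang\qquad\text{for all }i.
\]
\end{definition}

Taking $i=0$ shows that a tester for $\lang$ accepts exactly $\lang$. The next lemma is the heart of the proof. It uses Ramsey's theorem~\cite{Ram30}: if the two-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its two-element subsets of one color.

\begin{lemma}\label{lem:tester}
For every automaton $\A$ there is a tester for $\lang(\A)$ with at most $2^{7|\A|^2}$ states.
\end{lemma}

\begin{proof}
Let $w=a_0a_1\cdots$ be an infinite word. Put $\nx(i)=j+1$ if $i\mt j$, and $\nx(i)=i+1$ if $i$ is not a matched call. Cutting $w[i{:}]$ at $\nx(i)$ is clean, so
\begin{equation}
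\Acc(w[i{:}])=\bigl[w[i{:}\nx(i)]\bigr]\,\Acc(w[\nx(i){:}]).\label{eq:rec}
\end{equation}
Call $i$ \emph{inner} if $i'<i\le j$ for some pair $i'\mt j$, and let $\en(i)$ be the least such $j$. Otherwise call $i$ \emph{outer}. Cutting just before outer positions is clean. Since pairs are nested, we have two facts.
\begin{itemize}[nosep]
\item If $i\mt j$, then $\en(i+1)=\en(j)=j$. If $i$ is inner and not a matched return, then $\nx(i)$ is inner and has the same $\en$.
\item The outer positions are $0,\nx(0),\nx(\nx(0)),\dots$, and $\nx$ never jumps over one of them.
\end{itemize}

\smallskip\noindent\emph{Construction.}
A state of the tester is a tuple $(V,M,e,t)$, where $V\subseteq Q$, $M$ and $e$ are summaries, and $t\in\{\tin,\tout,\tcut\}$. It is initial if $V\cap I\ne\emptyset$, and accepting if $t=\tcut$. There are $3\cdot2^{|Q|+4|Q|^2}\le2^{7|Q|^2}$ states. Given a sequence of states $(V_i,M_i,e_i,t_i)$, put
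\[
K_i=\langle a_i,M_{i+1},a_j\rangle\ \text{ if }i\mt j,\qquad K_i=[a_i]\ \text{ if $i$ is not a matched call.}
\]
The sequence is a labeling if the following rules hold for all $i$, where $i'=\nx(i)$.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item $V_i=K_iV_{i'}$.
\item If $i$ is a matched return, then $t_i=\tin$ and $M_i=[\varepsilon]$.
\item If $i$ is not a matched return, then $e_i=e_{i'}$; $t_i=\tin$ iff $t_{i'}=\tin$; and $M_i=K_i$ if $t_{i'}=\tcut$, while $M_i=K_iM_{i'}$ otherwise.
\item If $t_i=\tcut$, then $M_i=e_i$ and $V_i=e_i^\omega$.
\end{enumerate}
At an unmatched position these rules mention only the step at that position. For $i\mt j$, the rules at $i$ and $j$ together mention only the steps at $i$ and $j$. Thus they define $\delta_1$ and $\delta_2$. It suffices to show that $w$ has a run, and that $V_i=\Acc(w[i{:}])$ throughout every run.

\smallskip\noindent\emph{There is a run.}
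Color each pair $h<h'$ of outer positions by $[w[h{:}h']]$. Ramsey's theorem gives an infinite set $C$ of outer positions all of whose pairs have one color $e$. For outer $i$, let $\en(i)$ be the least element of $C$ greater than $i$. Let $t_i=\tcut$ on $C$, and elsewhere let $t_i$ say whether $i$ is inner or outer. Put
\[
V_i=\Acc(w[i{:}]),\qquad M_i=\bigl[w[i{:}\en(i)]\bigr],\qquad e_i=e.
\]
By \eqref{eq:nest}, $K_i=[w[i{:}\nx(i)]]$. Now (T1) is \eqref{eq:rec}, (T2) is immediate, (T3) follows from \eqref{eq:concat} and the two facts, and (T4) follows from the choice of $C$ and \eqref{eq:omega}.

\smallskip\noindent\emph{Every run is correct.}
Take any run. We claim that every inner $i$ has $t_i=\tin$ and $M_i=[w[i{:}\en(i)]]$, and use induction on $\en(i)-i$. If $i$ is a matched return, this is (T2). Otherwise
\begin{equation}
K_i=\bigl[w[i{:}\nx(i)]\bigr],\label{eq:K}
\end{equation}
either by definition or, when $i\mt j$, by the hypothesis at $i+1$ and \eqref{eq:nest}. The hypothesis at $\nx(i)$, (T3) and \eqref{eq:concat} then give the claim at $i$. With the claim proved, \eqref{eq:K} holds at all positions for the same reason.

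The run has infinitely many \emph{cuts}, that is, positions with $t_i=\tcut$. By the claim, they are outer. If $h<h'$ are consecutive cuts, then iterating $\nx$ leads from $h$ to $h'$ through outer positions, so (T3) and \eqref{eq:K} give $e_h=e_{h'}$ and $M_h=[w[h{:}h']]$. By (T4), all blocks between consecutive cuts therefore have the same summary $e$, and by \eqref{eq:omega}, $V_h=e^\omega=\Acc(w[h{:}])$ at each cut $h$. Finally, by (T1), \eqref{eq:rec} and \eqref{eq:K}, the equality $V_i=\Acc(w[i{:}])$ passes from $\nx(i)$ back to $i$. Iterating $\nx$ from any position reaches a cut, so the equality holds everywhere.\qed
\end{proof}

We apply the connectives to languages in the natural way. Thus $\neg$ is complement, $\vee$ is union, $\X\lang=\Sigma\lang$, and $w\in\lang_1\U\lang_2$ iff for some $j$ we have $w[j{:}]\in\lang_2$ and $w[i{:}]\in\lang_1$ for all $i<j$.

\begin{lemma}\label{lem:closure}
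Let $\A_1$ and $\A_2$ accept $\lang_1$ and $\lang_2$, over the same alphabet.
\begin{enumerate}[label=(\alph*),nosep,leftmargin=*]
\item There are automata for $\lang_1\vee\lang_2$ and $\X\lang_1$ with $|\A_1|+|\A_2|$ and $|\A_1|+1$ states, respectively.
\item If $\A_1$ and $\A_2$ are testers, there are testers for $\neg\lang_1$ and $\X\lang_1$ with at most $6|\A_1|$ states, and for $\lang_1\vee\lang_2$ and $\lang_1\U\lang_2$ with at most $6|\A_1||\A_2|$ states.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\vee$, take the disjoint union. For $\X$, add a state $\iota$ and make it the only initial state. For every letter $a$ and old initial state $q$, add the step $(\iota,a,q)$ to $\delta_1$. If $a$ is a call, also add to $\delta_2$ the pair of this step with each return step of the old $\delta_1$. This accounts for a return that is matched with position $0$ in $w$, and hence unmatched in $w[1{:}]$. The runs on $w$ from $\iota$ are now exactly the runs of $\A_1$ on $w[1{:}]$ from an initial state, preceded by $\iota$.

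(b) Run the given testers side by side, omitting $\A_2$ for a unary connective. Let the bits $x_i$ and $y_i$ say whether their states at $i$ are initial. In every run, these bits say whether $w[i{:}]$ lies in $\lang_1$ and in $\lang_2$. Add a bit $z_i$ to the state, call a state initial when this bit is $1$, and require for all $i$ that
\[
z_i=\neg x_i,\qquad z_i=x_{i+1},\qquad z_i=x_i\vee y_i,\qquad\text{or}\qquad z_i=y_i\vee(x_i\wedge z_{i+1}),
\]
for $\neg$, $\X$, $\vee$ and $\U$, respectively. For $\U$, require also that $y_i\vee\neg z_i$ holds infinitely often. The true values of the connective on the suffixes of $w$ meet these requirements, and no other values do. Only for $\U$ does the latter need an argument. If $y_j$ holds and $x$ holds on $[i,j)$, then $z_i$ holds by backward induction. Conversely, suppose $z_i$ holds, and take the least $j\ge i$ with $y_j\vee\neg z_j$. The equation forces $x$ on $[i,j)$ and $z$ on $[i,j]$, and so $y_j$ holds.

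There are at most three sets of states to be visited infinitely often. Merge them as usual with a counter modulo $3$ that advances whenever the set it names is visited, accepting when it advances from $0$. Its starting value is arbitrary.\qed
\end{proof}

\subsection{Algorithm for \shctl}\label{sec:algorithm}

Fix a pushdown system $\PDS$ and a sentence $\theta$, both of size at most $n$, where $n\ge2$. The pushdown alphabet $\Sigma[m]$ consists of the tuples $(o,\tau_1,\dots,\tau_m)$, where $o$ is a type and $\tau_1,\dots,\tau_m\in\Delta$ have type $o$. The letter itself has type $o$. An $m$-environment $\Pi$ is encoded by the word $\enc(\Pi)\in\Sigma[m]^\omega$ whose $i$th letter lists the $i$th symbol of the pattern and the $i$th transition of each path. Clearly $\enc(\Pi[i{:}])=\enc(\Pi)[i{:}]$. The next construction is that of~\cite{BZCV23}, adapted to our automata.

\begin{lemma}\label{lem:exists}
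For every automaton $\A$ over $\Sigma[m+1]$ there is an automaton over $\Sigma[m]$ with $(|S|+1)|\A|$ states that, for each $m$-environment $\Pi$, accepts $\enc(\Pi)$ iff $\A$ accepts $\enc(\Pi,\sigma)$ for some path $\sigma$ available in $\Pi$.
\end{lemma}

\begin{proof}
Let $\Pi=(\rho,\sigma_1,\dots,\sigma_m)$. Along any execution, a matched return finds on top of the stack the symbol pushed by its call, and the $h$th unmatched return finds the $h$th symbol of the starting stack. An available path starts with the stack of $\sigma_m$, or with the empty stack if $m=0$. So transitions $\tau_0\tau_1\cdots$ whose types spell $\rho$ form an available path iff
\begin{enumerate}[label=(\roman*),nosep,leftmargin=2.2em]
\item the source of $\tau_0$ is the first control state of $\sigma_m$ (or $s_{\mathsf{in}}$ if $m=0$), and the source of each $\tau_{i+1}$ is the target of $\tau_i$;
\item if $i\mt j$, then $\tau_j$ pops the symbol that $\tau_i$ pushes;
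\item if $j$ is an unmatched return, then $m>0$ and $\tau_j$ pops the same symbol as the $j$th transition of $\sigma_m$.
\end{enumerate}
Take the states $Q\times(S\cup\{*\})$, with $I\times\{*\}$ initial and $F\times S$ accepting. Say that a step $((q,s),a,(q',s'))$ \emph{lifts via $\tau$} to the step $(q,(a,\tau),q')$ if the transition $\tau$ has the type of $a$, source $s$ and target $s'$. Here $s=*$ stands for the source of the last transition listed in $a$, or for $s_{\mathsf{in}}$ if $m=0$. Allow a single step if it lifts into $\delta_1$ via a transition obeying (iii), which can be checked on the letter $a$. Allow a pair of steps if it lifts into $\delta_2$ via two transitions obeying (ii). Each position is governed by exactly one rule. Hence a run from an initial state amounts to a sequence $\tau_0\tau_1\cdots$ obeying (i)--(iii), together with a run of $\A$ from $I$ on the extended word.\qed
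\end{proof}

\begin{definition}[Formula complexity~\cite{BZCV23}]
Let $\mathsf{odd}(r)$ and $\mathsf{even}(r)$ be the least odd and the least even number that is at least $r$. Then
\[
\begin{array}{l@{\qquad}l}
\fc(\mathsf{p}_\pi)=0, & \fc(\psi_1\vee\psi_2)=\max(\fc(\psi_1),\fc(\psi_2)),\\
\fc(\X\psi)=\fc(\psi), & \fc(\psi_1\U\psi_2)=\mathsf{even}(\max(\fc(\psi_1),\fc(\psi_2))),\\
\fc(\neg\psi)=\mathsf{even}(\fc(\psi)), & \fc(\exists\pi.\,\psi)=\fc(E\psi)=\mathsf{odd}(\fc(\psi)).
\end{array}
\]
For a sentence $\theta$, $\fc(\theta)$ is the maximum of $\fc(E\psi)$ over its subformulas $E\psi$.
\end{definition}

To count states, put $b_0=6n$, $N_k=b_k^{\,n}$ and $b_{k+1}=2^{7N_k^2}$. Both sequences increase.

\begin{lemma}\label{lem:main}
Let $\psi$ be a cognate subformula of $\theta$ in the scope of $m$ variables, and let $k=\lfloor\fc(\psi)/2\rfloor$. There is an automaton $\A_\psi$ over $\Sigma[m]$ with at most $b_k^{|\psi|}$ states such that, for every $m$-environment $\Pi$,
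\[
\Pi\models\psi\iff\enc(\Pi)\in\lang(\A_\psi).
\]
If $\fc(\psi)$ is even, then $\A_\psi$ is a tester for $\lang(\A_\psi)$.
\end{lemma}

\begin{proof}
We use induction on $\psi$. For an atom $\mathsf{p}_{\pi_l}$, take the states $0$ and $1$, both accepting and with $1$ initial. Require that $q_i=1$ iff $\mathsf{p}$ holds at the source of the $l$th transition in the $i$th letter. This is a tester.

Otherwise, note that $\fc(\chi)\le\fc(\psi)$ for each immediate subformula $\chi$ of $\psi$, so that $|\A_\chi|\le b_k^{|\chi|}$.

If $\fc(\psi)$ is odd, the outermost operator of $\psi$ is $\vee$, $\X$ or $\exists$. Apply Lemma~\ref{lem:closure}(a) or Lemma~\ref{lem:exists}.

If $\fc(\psi)$ is even, the outermost operator is $\neg$, $\vee$, $\X$ or $\U$. When $\fc(\chi)$ is even, $\A_\chi$ is already a tester. When it is odd, $\fc(\chi)\le2k-1$ and so $|\A_\chi|\le N_{k-1}$. Lemma~\ref{lem:tester} then replaces $\A_\chi$ by a tester with at most $b_k\le b_k^{|\chi|}$ states. Now apply Lemma~\ref{lem:closure}(b).

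Correctness follows from these lemmas and $\enc(\Pi[i{:}])=\enc(\Pi)[i{:}]$. Lemmas~\ref{lem:closure} and~\ref{lem:exists} produce at most $6n\le b_k$ times the product of the numbers of states of their arguments. Since $|\psi|=1+\sum_\chi|\chi|$, the bound follows.\qed
\end{proof}

\begin{theorem}[Bajwa et al.~\cite{BZCV23}]\label{thm:main}
There is a constant $c$ such that, given a pushdown system $\PDS$ and an \shctl{} sentence $\theta$, both of size at most $n$ with $n\ge2$, one can decide whether $\PDS\models\theta$ in deterministic time $g_c(\lceil\fc(\theta)/2\rceil,n)$.
\end{theorem}

\begin{proof}
The number $\fc(\theta)$ is odd, say $2k+1$, and $\theta$ is a Boolean combination of at most $n$ sentences $E\psi$ with $\lfloor\fc(\psi)/2\rfloor\le k$. It suffices to decide each of them. Build $\A_\psi$ over $\Sigma[0]$ by Lemma~\ref{lem:main}. Regard it as an automaton over $\Sigma[1]$ that ignores the transition in each letter, and apply Lemma~\ref{lem:exists} with $m=0$. The result accepts exactly those patterns $\rho$ of paths from $(s_{\mathsf{in}},\varepsilon)$ for which $(\rho)\models\psi$. Such patterns have no unmatched returns, so Lemma~\ref{lem:empty} decides whether $\PDS\models E\psi$.

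Altogether we build $O(n)$ automata. Each has at most $(n+1)N_k$ states and at most $3n^n\le N_k$ letters. The running time is thus at most $N_k^d$ for an absolute constant $d\ge4$. Put $c=4d$. Since $6n\le n^4$, we have $N_0^d\le2^{cn\log n}=g_c(1,n)$. For every $j$ we have $7n\le N_j$ and $d\le N_j^{d-3}$, and so
\[
N_{j+1}^d=2^{7ndN_j^2}\le2^{N_j^d}.
\]
By induction, $N_k^d\le g_c(k+1,n)$, and $k+1=\lceil\fc(\theta)/2\rceil$.\qed
\end{proof}

\section{Conclusions}

We have reproved the upper bound of~\cite{BZCV23} for model checking pushdown systems against \shctl{}, using nondeterministic automata and Ramsey's theorem. The proof also accounts for each level of the tower. The first exponential comes from taking products along the formula. Each further one comes from Lemma~\ref{lem:tester}, which is needed only when the formula complexity passes from an odd value to an even one.

\end{document}
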